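\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}_{s}}
\newcommand{\Ln}{\mathcal{L}_{ns}}
\newcommand{\Gs}{\mathcal{G}_{s}}
\newcommand{\Gn}{\mathcal{G}_{ns}}

\begin{document}

\title{Timed Opacity across All Timer Resolutions:\\ A Cut-off Theorem and an Approximable Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opacity of timed automata (TA) is undecidable, but becomes decidable once the resolution of the intruder's timer is fixed. This paper asks whether a timing leak can be closed by degrading that timer, with no bound on its resolution or jitter. The intruder sees the order of observable events and timer ticks, where a tick simultaneous with an event may fall on either side of it. The intruder knows the range of tick lengths up to a factor $\rho$, the tolerance. For arbitrary dense-time TA with unobservable events and rationals $\rho'>\rho\ge1$, we prove that if any resolution and jitter give opacity at tolerance $\rho$, then a computable resolution gives opacity at tolerance $\rho'$. Every TA therefore has a critical tolerance $\rho^*$: below it no timer hides the secret, and above it every sufficiently coarse timer does. We decide whether $\rho^*$ is finite and approximate it to any accuracy. If secret behaviors have a bounded rate of observable events, this takes exponential space and is EXPSPACE-hard. The slack between $\rho$ and $\rho'$ is necessary: it is undecidable whether some resolution gives opacity at tolerance exactly $1$, and whether $\rho^*=1$. Finiteness of the conformance distance between two TA is also undecidable, which answers a question of Rosenmann.
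\end{abstract}

\section{Introduction}

A system is opaque if no observation allows an intruder to be certain of a secret. For discrete event systems without timing constraints, the verification of this property is well understood \cite{review}. For timed automata (TA) \cite{AD}, Cassez \cite{Cassez} proved it undecidable. Later work has recovered decidability by restricting either the system or the intruder.

On the side of the system, Wang \emph{et al.} \cite{Wang} treated real-time automata. An \emph{et al.} \cite{An} and Andr\'e \emph{et al.} \cite{Bright} treated discrete time, where the latter established EXPSPACE-completeness. Deng, Qiu, and Yang \cite{DQY} added TA with integer resets.

On the side of the intruder, Ammar \emph{et al.} \cite{Ammar} bounded the duration of an attack, and Andr\'e \emph{et al.} \cite{Bright} bounded the number of observations. Deng \emph{et al.} \cite{DQY} considered intruders that round timestamps to integers at an unknown threshold. They showed that the resulting property, CLTO-IDTP, is decidable for all TA. Control against such intruders was studied in \cite{Buffered}.

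The last two results fix the intruder's resolution in advance. For a designer, however, the resolution is often the unknown. Making the available timers coarse or jittery is a standard defense against timing attacks \cite{Hu,KS}. When verification fails at one resolution, the designer needs to know whether a worse timer would help, or whether the system itself must change. Testing resolutions one at a time can never establish the second answer.

In this paper, we solve this problem up to an arbitrarily small slack, and prove that the slack is unavoidable. A timer has a resolution $p$ and a jitter $\alpha$: its tick lengths lie in $[p/\alpha,\alpha p]$. The intruder knows this range up to a factor $\rho\ge1$, the \emph{tolerance}, which accounts for drift and imperfect calibration. CLTO-IDTP is the case $p=\alpha=\rho=1$, up to the treatment of ticks that coincide with events (Remarks~\ref{rem:dqy} and~\ref{rem:ties}). The contributions are the following.

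\begin{enumerate}
\item For every TA and rationals $\rho'>\rho\ge1$, there is a computable resolution $p_0$ such that opacity at tolerance $\rho$ for \emph{any} real resolution and jitter implies opacity at resolution $p_0$ and tolerance $\rho'$ (Theorem~\ref{th:cutoff}). A single number $\rho^*\in[1,\infty]$ thus separates the tolerances at which the leak can be closed from those at which it cannot.
\item For every TA, finiteness of $\rho^*$ is decidable, and a finite $\rho^*$ can be approximated to any accuracy (Theorem~\ref{th:alg}). If secret behaviors have a bounded rate of observable events, exponential space suffices, and the problem is EXPSPACE-hard (Theorem~\ref{th:space}).
\item The exact questions are undecidable, even for real-time automata (Theorem~\ref{th:undec}). In particular, one cannot decide whether CLTO-IDTP holds for some choice of the intruder's time unit.
\end{enumerate}

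The closest quantitative work concerns distances and weighted automata. Chatterjee \emph{et al.} \cite{CIM} approximately compare a distance between timed languages with a given bound. Rosenmann \cite{Ros} asked whether finiteness of the conformance distance is decidable, and solved a restricted version. Theorem~\ref{th:undec} answers his question negatively. Colcombet and Daviaud \cite{CD} showed that distance automata can be compared approximately. Daviaud \emph{et al.} \cite{DGM} deduced that the tropical joint spectral radius is approximable, and showed that comparing it with zero is undecidable. Our results follow the same pattern. Those works constrain the total weight of a path from one side. Here a single path must be neither too fast nor too slow in \emph{every} long window, and one time unit may contain unboundedly many events. We handle this by a pumping argument that uses Hashiguchi's theorem \cite{Hash}.

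Section II fixes notation and states the results that we import. Section III defines the intruder and proves the cut-off theorem. Section IV gives the algorithm, its complexity, and the undecidability results. Section V concludes.

\section{Preliminaries}

We write $[i:j]=\{i,\ldots,j\}$. A timed word is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_m,t_m)$ with $0\le t_1\le\cdots\le t_m$. We put $t_0=0$ and, where convenient, $t_{m+1}=\infty$. Its untimed word is $\sigma_1\cdots\sigma_m$.

A TA $\A=(\Sigma,L,L_0,L_f,\mathcal{C},\Delta)$ has the usual dense-time semantics on finite words \cite{AD,DQY}. Its guards compare clocks with natural numbers written in binary. It comes with observable events $\Sigma_o\subseteq\Sigma$, secret locations $L_s$, and non-secret locations $L_{ns}$. Let $\Ls$ (resp.\ $\Ln$) be the set of projections onto $\Sigma_o$ of the timed words leading from $L_0$ to $L_s$ (resp.\ $L_{ns}$). Current-location timed opacity is the inclusion $\Ls\subseteq\Ln$.

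A \emph{tick word} of $\omega$ is obtained from its untimed word by inserting symbols $\checkmark$ so that exactly $\lfloor t_i\rfloor$ of them precede $\sigma_i$. Any number of them may follow the last event. The tick words of $\Ls$ and of $\Ln$ are recognized by nondeterministic finite automata (NFA) $\Gs$ and $\Gn$ of exponential size. To obtain them, add a clock $z$ and self-loops labeled $\checkmark$ that test $z=1$ and reset $z$. Require $z<1$ on all other transitions, take the region automaton, and eliminate unobservable events. Finally, make a state accepting if a word in $\checkmark^*$ leads from it to an accepting state.

Throughout, $n\ge1$ is the total number of states of $\Gs$ and $\Gn$, $M$ is the monoid of all $n\times n$ Boolean matrices, and $\mu=|M|=2^{n^2}$.

A \emph{distance automaton} is an NFA with weights in $\mathbb{N}$. It maps each accepted word to the least weight of an accepting path.

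\begin{proposition}[Hashiguchi \cite{Hash}]\label{prop:hash}
It is decidable whether the function computed by a distance automaton is bounded on its accepted language.
\end{proposition}

For $a,b\in M$, write $a\preceq b$ if $a\in MbM$. Let $\equiv$ and $\prec$ be the associated equivalence and strict order. An element is \emph{regular} if it is equivalent to an idempotent. As in every finite monoid, $ab\equiv b$ implies $b\in Mab$, and $ab\equiv a$ implies $a\in abM$. This is called \emph{stability}. The next result is needed only for the complexity bound.

\begin{proposition}[Jecker \cite{Jecker}]\label{prop:jecker}
A $\prec$-chain of regular elements of $M$ has at most $(n^2+n+2)/2$ members.
\end{proposition}

\section{A Cut-off for the Resolution of Intruders}

In this section, we define opacity against imprecise timers and translate it into a property of weighted paths. We then show that this property can be brought down to a computable time scale.

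\subsection{Opacity against Imprecise Timers}

\begin{definition}
For reals $p>0$ and $\alpha\ge1$, a \emph{$(p,\alpha)$-timer} is a sequence of ticks $\tau_1<\tau_2<\cdots$ with $0\le\tau_1<\alpha p$ and
\[
p/\alpha\le\tau_{j+1}-\tau_j\le\alpha p\qquad(j\ge1).
\]
Put $\tau_0=0$. A \emph{reading} of $\omega$ under $\tau$ is a word $(\sigma_1,c_1)\cdots(\sigma_m,c_m)$ with natural numbers $c_1\le\cdots\le c_m$ such that $\tau_{c_i}\le t_i\le\tau_{c_i+1}$. Let $S_{p,\alpha}(\mathcal{L})$ be the set of all readings of words of $\mathcal{L}$ under all $(p,\alpha)$-timers.
\end{definition}

\begin{definition}\label{def:opaque}
For $\rho\ge1$, the TA $\A$ is \emph{$(p,\alpha,\rho)$-opaque} if
\[
S_{p,\alpha}(\Ls)\subseteq S_{p,\alpha\rho}(\Ln).
\]
Its \emph{critical tolerance} $\rho^*$ is the infimum of the $\rho$ for which this holds for some $p$ and $\alpha$, with $\inf\emptyset=\infty$.
\end{definition}

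The left side contains what the intruder can actually see during a secret behavior. The right side contains what the intruder must accept as a possible reading of a non-secret behavior. The property is preserved when $\rho$ increases.

\begin{remark}\label{rem:dqy}
A timer gives several readings only when a tick coincides with an event. The \emph{least} reading has $c_i=|\{j\ge1:\tau_j<t_i\}|$. For the $(1,1)$-timer with $\tau_1=\lambda$, it is rounding at threshold $\lambda$. Hence CLTO-IDTP, in the language-inclusion form verified in \cite{DQY}, is $(1,1,1)$-opacity with least readings on both sides.
\end{remark}

We also use a notion that mentions no timer. It allows any distortion of time with bounded rate and bounded additive error, as in the clock model of \cite{TLB}.

\begin{definition}
$\A$ is \emph{$(\rho,\eta)$-covered}, where $\eta\ge0$, if for every $\omega\in\Ls$ some $\omega'\in\Ln$ has the same untimed word and satisfies, for all $0\le i\le j\le m$,
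\begin{equation}\label{eq:close}
(t_j-t_i)/\rho-\eta\le t'_j-t'_i\le\rho(t_j-t_i)+\eta .
\end{equation}
\end{definition}

The conformance distance of \cite{Ros} is $\sup_{\omega}\inf_{\omega'}\max_i|t_i-t'_i|$, where $\omega\in\Ls$ and $\omega'\in\Ln$ have the same untimed word. It is finite exactly when $\A$ is $(1,\eta)$-covered for some $\eta$.

\begin{theorem}\label{th:cutoff}
From a TA $\A$ and rationals $1\le\rho<\rho'$, one can compute an integer $p_0$ with the following property. Suppose that $\A$ is $(p,\alpha,\rho)$-opaque for some reals $p,\alpha$, or $(\rho,\eta)$-covered for some $\eta$. Then $\A$ is $(\rho',p_0)$-covered, and it is $(p',\alpha',\rho')$-opaque for all $\alpha'\ge1$ and $p'\ge\alpha'p_0$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
If $1\le\rho<\rho^*$, then $\A$ is $(p,\alpha,\rho)$-opaque for no $p$ and $\alpha$. If $\rho>\rho^*$, then it is so for every $\alpha$ and all sufficiently large $p$. Moreover,
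\[
\rho^*=\inf\{\rho\ge1:\A\text{ is $(\rho,\eta)$-covered for some }\eta\}.
\]
\end{corollary}
\begin{IEEEproof}
The first claim is the definition of $\rho^*$. For the others, apply Theorem~\ref{th:cutoff} to two rationals just above the relevant infimum.
\end{IEEEproof}

Thus neither jitter nor bounded additive noise achieves a lower threshold than coarsening alone. The rest of this section proves Theorem~\ref{th:cutoff}.

\subsection{From Timers to Weighted Paths}

A \emph{slot} is a possibly empty word $\gamma\in\Sigma_o^*$, regarded as one letter of an infinite alphabet. A slot word $w=\gamma_1\cdots\gamma_{|w|}$ \emph{encodes} $\omega$ if $\gamma_1\checkmark\cdots\gamma_{|w|}\checkmark$ is a tick word of $\omega$. In that case $\gamma_k$ lists the events in $[k-1,k)$. We call $w$ \emph{secret} if it encodes a word of $\Ls$.

For states $q,q'$ of $\Gn$, let $W_\gamma(q,q')$ be the set of $b\in\mathbb{N}$ such that some interleaving of $\gamma$ with $\checkmark^b$ leads from $q$ to $q'$. A \emph{path} on $w$ consists of states $q_0,\ldots,q_{|w|}$ and weights $b_k\in W_{\gamma_k}(q_{k-1},q_k)$. It is accepting if its first state is initial and its last state is accepting. Write $s_k=b_1+\cdots+b_k$. Concatenating and cutting tick words gives two facts.

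\begin{itemize}
\item[(P1)] An accepting path on $w$ yields $\omega'\in\Ln$ with the same events as $w$, in which the events of $\gamma_k$ occur in $[s_{k-1},s_k+1)$.
\item[(P2)] Suppose that $\omega'\in\Ln$ has the same events as $w$, that $0=\theta_0\le\cdots\le\theta_{|w|}$, and that the events of $\gamma_k$ occur in $[\theta_{k-1},\theta_k]$ in $\omega'$. Then $w$ has an accepting path with $s_k=\lfloor\theta_k\rfloor$.
\end{itemize}

\begin{definition}
$\A$ is \emph{$\rho$-flexible} if there is an integer $K\ge1$ with the following property. For every secret slot word and every labeling of its positions by $+$ and $-$, there is an accepting path such that
\begin{itemize}
\item each position has weight at most $K$;
\item any $a$ consecutive positions labeled $+$ have total weight at most $\rho a+K$;
\item any $a$ consecutive positions labeled $-$ have total weight at least $a/\rho-K$.
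\end{itemize}
For an integer $B\ge1$ and a rational $r\ge1$, $\A$ is \emph{$(B,r)$-balanced} if every secret slot word of length divisible by $B$ has an accepting path whose weight on each successive block of $B$ slots lies in $[B/r,rB]$.
\end{definition}

Flexibility is necessary for opacity, but involves an unknown constant $K$. Balance involves no unknown constant, and is sufficient for opacity.

\begin{lemma}\label{lem:flex}
If $\A$ is $(p,\alpha,\rho)$-opaque or $(\rho,\eta)$-covered, then it is $\rho$-flexible.
\end{lemma}
\begin{IEEEproof}
Let a labeled slot word $w$ encode $\omega\in\Ls$.

First, suppose that $\A$ is opaque. Define a timer by $\tau_1=0$, with $\tau_{j+1}=\tau_j+\alpha p$ if $\tau_j$ falls in a slot labeled $+$, and $\tau_{j+1}=\tau_j+p/\alpha$ otherwise. The least reading of $\omega$ under $\tau$ is a reading of some $\omega'\in\Ln$ under a $(p,\alpha\rho)$-timer $\tau'$.

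For $k\in[0:|w|]$, let $e(k)$ and $g(k)$ count the events of $\omega$ and the ticks of $\tau$ strictly before time $k$. Put $\theta_k=\max(t'_{e(k)},\tau'_{g(k)})$. Event $e(k)$ has reading at most $g(k)$, and event $e(k)+1$ has reading at least $g(k)$, whenever these events exist. Hence
\[
t'_{e(k)}\le\theta_k\le t'_{e(k)+1},\qquad
\tau'_{g(k)}\le\theta_k\le\tau'_{g(k)+1}.
\]
By the first pair of inequalities, (P2) applies. By the second, if $[k,k+a)$ contains $h$ ticks of $\tau$, then
\[
(h-1)\,p/(\alpha\rho)\le\theta_{k+a}-\theta_k\le(h+1)\,\alpha\rho p .
\]
For a single slot, $h\le\alpha/p+1$. If all $a$ slots are labeled $+$, then $h\le a/(\alpha p)+1$. If all are labeled $-$, then $h\ge(a-\alpha p)\alpha/p$. Substitution gives the three required bounds, with $K$ depending only on $p,\alpha,\rho$.

Second, suppose that $\A$ is covered, and take $\omega'$ satisfying \eqref{eq:close}. Join the points $(t_i,t'_i)$, $0\le i\le m$, by segments, and continue with slope $1$ after the last point. By convexity, \eqref{eq:close} holds for any two points taken in order on this curve. Let $(k,\theta_k)$ be its lowest point with first coordinate $k$. Then (P2) gives a suitable path with $K=\lceil\rho+\eta\rceil+1$.
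\end{IEEEproof}

\begin{lemma}\label{lem:suff}
Let $\A$ be $(B,r)$-balanced, let $\rho'>r$, and put $p_0=\lceil6r^2\rho'B/(\rho'-r)\rceil$. Then $\A$ is $(\rho',p_0)$-covered, and it is $(p,\alpha,\rho')$-opaque whenever $p\ge\alpha p_0$.
\end{lemma}
\begin{IEEEproof}
Encode $\omega\in\Ls$ by a slot word of length divisible by $B$. Take a path witnessing balance, and obtain $\omega'$ from (P1). Extend the weights by $b_k=1$ beyond the end of the word. Every $b_k$ is at most $rB$, and for $i\le j$,
\[
(j-i)/r-2rB\le s_j-s_i\le r(j-i)+2rB .
\]
Say that $t'$ \emph{matches} $t$ if $s_{\lfloor t\rfloor}\le t'\le s_{\lfloor t\rfloor+1}+1$. If $t',u'$ match $t\le u$, the bounds above give
\begin{equation}\label{eq:match}
(u-t)/r-5rB\le u'-t'\le r(u-t)+5rB .
\end{equation}
Each $t'_i$ matches $t_i$, including $i=0$. This proves the first claim.

Now fix a reading $c$ of $\omega$ under a $(p,\alpha)$-timer $\tau$. For $j\ge1$, let $i$ be the number of events with reading less than $j$, so that $t_i\le\tau_j\le t_{i+1}$. Put $\tau'_j=\max(t'_i,s_{\lfloor\tau_j\rfloor})$. By (P1), $\tau'_j$ matches $\tau_j$ and $t'_i\le\tau'_j\le t'_{i+1}$. Thus $c$ is a reading of $\omega'$ under $\tau'$.

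Each gap between ticks of $\tau$ is at least $p_0$. By \eqref{eq:match} and the choice of $p_0$, the corresponding gap of $\tau'$ is within a factor $\rho'$ of it. Also $\tau'_1\le r\tau_1+5rB<\rho'\alpha p$. Hence $\tau'$ is a $(p,\alpha\rho')$-timer.
\end{IEEEproof}

\subsection{Removing the Unknown Constant}

It remains to derive balance from flexibility, with $B$ independent of $K$. We enlarge a given secret word until $K$ is negligible, take a path on the enlarged word, and transfer it back. There are two kinds of enlargement. The first acts inside a slot.

\begin{lemma}\label{lem:inflate}
There is a nondecreasing function $H$, computable from $\A$, with $H(d)>d$ and the following property. For all $d,K\in\mathbb{N}$ and every slot $\gamma$, there is a slot $\gamma'$ such that
\begin{enumerate}
\item $\gamma$ and $\gamma'$ induce the same relation on the states of $\Gs$;
\item for each $b\in W_{\gamma'}(q,q')$ with $b\le K$, there is $\hat b\in W_\gamma(q,q')$ with $\hat b=b$ if $b\le d$, and $d<\hat b\le H(d)$ otherwise.
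\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $d$. Call two slots equivalent if they induce the same relation on $\Gs$ and have the same sets $W_\gamma(q,q')\cap[0:d]$. There are finitely many classes, and each is an effectively regular subset of $\Sigma_o^*$.

For a set $X$ of pairs of states, let $f_X(\gamma)$ be the least $b>d$ in $\bigcup_{(q,q')\in X}W_\gamma(q,q')$, or $\infty$ if there is none. On nonempty words, a distance automaton computes $f_X$: guess the pair, count ticks up to $d+1$ in the state, and turn tick transitions into weights. For each class $E$, we can therefore decide whether $\sup_Ef_X<\infty$, by a regular inclusion test and Proposition~\ref{prop:hash}. A finite supremum can be found by search, since each set $\{\gamma:f_X(\gamma)\le b\}$ is effectively regular. Let $H(d)$ be the maximum of $d+1$, of $H(d-1)$ if $d>0$, and of all these finite suprema.

Given $\gamma$ in a class $E$, let $X$ consist of the pairs for which $W_\gamma(q,q')$ misses $[d+1:H(d)]$. Then $f_X(\gamma)>H(d)$, so $\sup_Ef_X=\infty$. Choose $\gamma'\in E$ with $f_X(\gamma')>K$. Weights at most $d$ are the same for $\gamma$ and $\gamma'$. A weight of $\gamma'$ in $[d+1:K]$ belongs to a pair outside $X$, which gives the required $\hat b$.
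\end{IEEEproof}

We call $\gamma'$ a \emph{$d$-inflation} of $\gamma$, with $K$ understood, and call the passage from $b$ to $\hat b$ \emph{deflation}.

The second enlargement repeats a sequence of slots. For $D\in\mathbb{N}$, let $\varphi_D(\gamma)\in M$ be block diagonal. On $\Gs$, it is the relation induced by $\gamma\checkmark$. On $\Gn$, it contains the pairs for which $W_\gamma(q,q')$ meets $[0:D]$. Extend $\varphi_D$ multiplicatively to slot words.

\begin{definition}
A factor $xyz$ of a slot word, with $y$ nonempty, is a \emph{$D$-loop} if
\[
\varphi_D(xy)=\varphi_D(x)\quad\text{and}\quad\varphi_D(yz)=\varphi_D(z).
\]
Fix $\rho$. The loop is \emph{admissible}, with \emph{cost} $1+D'(|x|+|z|)$, if $D\ge H(\lceil\rho|y|\rceil+1)$ and the integer $D'\ge1$ satisfies $\varphi_{D'}(x)=\varphi_D(x)$ and $\varphi_{D'}(z)=\varphi_D(z)$.

A \emph{packing} of a slot word is a family of pairwise disjoint admissible loops. Its \emph{waste} is the sum of their costs, plus $H(0)$ for each slot outside all of them.
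\end{definition}

The factors $x$ and $z$ will connect a path on any one copy of $y$ to the rest of the word. We find loops as follows. A \emph{cut} of $v$ is a factorization $v=\pi\pi'$, identified with $|\pi|$. Its \emph{color} is $(\varphi_D(\pi),\varphi_D(\pi'))$.

\begin{itemize}
\item[(C)] Let $v=\pi y\pi'$, where $y$ is nonempty and the cuts at its two ends have the same color. Let $x$ be a suffix of $\pi$ with $\varphi_D(x)\in M\varphi_D(\pi)$, and $z$ a prefix of $\pi'$ with $\varphi_D(z)\in\varphi_D(\pi')M$. Then $xyz$ is a $D$-loop.
\end{itemize}
To see this, multiply $\varphi_D(\pi y)=\varphi_D(\pi)$ on the left, and $\varphi_D(y\pi')=\varphi_D(\pi')$ on the right.

Admissibility requires $D$ to exceed $|y|$, whereas small waste requires $D'$ to be much smaller than $|y|$. Averaging over scales meets both requirements.

\begin{lemma}\label{lem:pack}
From $\A$ and rationals $\rho\ge1$ and $\delta>0$, one can compute $N\ge1$ such that every slot word of length $N$ has a packing of waste at most $\delta N$.
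\end{lemma}
\begin{IEEEproof}
Put $h=H(0)$, $C=\lceil13\mu^2h/\delta\rceil$, and $I=2\cdot4^C$. Define
\[
\ell_0=1,\quad \ell_{i+1}=C\ell_i^2\,H(\lceil\rho\ell_i\rceil+1),\quad N=\ell_{2I},
\]
and write $\psi_j=\varphi_{\ell_j}$. Fix a word of length $N$. For a cut $t\in[0:N-1]$, let $x_i(t)$ and $z_i(t)$ consist of the $\ell_i$ slots before and after $t$, truncated at the ends of the word.

First, we choose the scales. Consider the $CI$ triples
\[
(i,k,j)=(i,\ i+4^e,\ i+2\cdot4^e),\quad i\in[1:I],\ e\in[1:C].
\]
Call $t$ \emph{good} for a triple if, omitting the argument $t$,
\begin{itemize}
\item[(a)] $\psi_k(x_i)=\psi_j(x_i)$ and $\psi_k(z_i)=\psi_j(z_i)$;
\item[(b)] $M\psi_j(x_i)=M\psi_j(x_{k+1})$ and $\psi_j(z_i)M=\psi_j(z_{k+1})M$.
\end{itemize}
Fix $t$. For each $i$, the matrices $\psi_a(x_i)$ and $\psi_a(z_i)$ increase entrywise with $a$, and the intervals $[k:j]$ for different $e$ are disjoint. So (a) fails for at most $2n^2I$ triples. For each $j\le2I$, the sets $M\psi_j(x_a)$ and $\psi_j(z_a)M$ decrease with $a$. The intervals $[i:k+1]=[j-2\cdot4^e:j-4^e+1]$ for different $e$ are again disjoint. So (b) fails for at most $4\mu I$ triples.

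In total, $t$ is bad for at most $6\mu I$ triples. Some triple therefore has at most $6\mu N/C$ bad cuts. Fix such a triple.

Second, we choose the loops. Split the word into pieces of length $\ell_{k+1}$, which divides $N$. In each piece, mark the good cuts at distance at least $\ell_i$ from both ends. Color them as cuts of that piece, using $\psi_j$. Take the first marked cut $t$ and the last marked cut $t'$ of the same color. Repeat from the first marked cut at or after $t'+2\ell_i$. No color is used twice, so there are at most $\mu^2$ rounds per piece.

In a round with $t<t'$, let $x=x_i(t)$ and $z=z_i(t')$, and let $y$ be the factor between $t$ and $t'$. The prefix $\pi$ of the piece up to $t$ has $x$ as a suffix, and is itself a suffix of $x_{k+1}(t)$. By (b), $\psi_j(x)\in M\psi_j(\pi)$. The same argument applies to $z$, so $xyz$ is an $\ell_j$-loop by (C). Since $|y|\le\ell_{k+1}$ and $j\ge k+2$, we have $\ell_j\ge H(\lceil\rho|y|\rceil+1)$. By (a), the loop is admissible with $D'=\ell_k$, and its cost is at most $3\ell_k^2$. These loops are pairwise disjoint.

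A slot outside all loops starts at a bad cut, within $\ell_i$ of an end of its piece, or in an interval $[t',t'+2\ell_i)$. Bad cuts contribute waste at most $6\mu hN/C$. The remaining waste in each piece is at most
\[
3\mu^2\ell_k^2+2h\ell_i(\mu^2+1)\le7\mu^2h\,\ell_{k+1}/C .
\]
The total is at most $13\mu^2hN/C\le\delta N$.
\end{IEEEproof}

\begin{lemma}\label{lem:main}
From $\A$ and rationals $1\le\rho<r$, one can compute $B=B(\rho,r)$ such that, if $\A$ is $\rho$-flexible, then it is $(B,r)$-balanced.
\end{lemma}
\begin{IEEEproof}
Put $\delta=(1/\rho-1/r)/2$, so that $\rho+2\delta\le r$. Take $N$ from Lemma~\ref{lem:pack}, and put $U=N\,H(\lceil\rho N\rceil+1)+N$. Let $B$ be the least multiple of $N$ with $\delta B\ge2U$.

Let $K$ witness flexibility, and let $w$ be secret with length divisible by $B$. Split $w$ into segments of length $N$, and choose a packing of waste at most $\delta N$ in each.

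First, we enlarge $w$. Replace each slot outside the loops by a $0$-inflation. For each loop $xyz$, put $d=\lceil\rho|y|\rceil+1$, and replace its slots by $d$-inflations to obtain $x',y',z'$. Then replace the loop by
\[
x'\,(y')^{2K}\,z' .
\]
Label the first $K$ copies of $y'$ by $+$, and all other positions by $-$. Inflation and the loop equations preserve the relation induced on $\Gs$, so the new word is secret. Take the accepting path given by flexibility.

Second, we transfer this path to $w$. Consider a loop with parameters $D,D'$. Suppose that the path enters $x'$ in state $q$ and leaves $z'$ in state $q'$. Choose any copy of $y'$, and suppose that the path crosses it from $q_1$ to $q_2$. All deflated weights are at most $H(d)\le D$. Hence, for some $e,e'\ge0$,
\begin{align*}
(q,q_1)&\in\varphi_D(xy^e)=\varphi_D(x)=\varphi_{D'}(x),\\
(q_2,q')&\in\varphi_D(y^{e'}z)=\varphi_D(z)=\varphi_{D'}(z).
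\end{align*}
There is thus a path on $xyz$ from $q$ to $q'$ that follows the deflated copy on $y$, and has weight at most $D'(|x|+|z|)$ elsewhere.

Some copy labeled $+$ has weight at most $\rho|y|+1\le d$, and deflation leaves it unchanged. Some copy labeled $-$ has weight at least $|y|/\rho-1$. Deflation either leaves that copy unchanged, or leaves in it a weight greater than $d\ge|y|$. So a loop of cost $\kappa$ has two paths from $q$ to $q'$, one of weight at most $\rho|xyz|+\kappa$ and one of weight at least $|xyz|/\rho-\kappa$.

Outside the loops, deflation gives weights in $[0:H(0)]$. Each segment therefore has two paths with the same endpoints as the path on its enlargement. Their weights $a_1,a_2\in[0,U]$ satisfy
\[
a_1\le(\rho+\delta)N,\qquad a_2\ge(1/\rho-\delta)N .
\]
Any choice of one of these paths per segment gives an accepting path on $w$.

Third, we make that choice. For each segment, fix a real target that lies between $a_1$ and $a_2$ and also in $[(1/\rho-\delta)N,(\rho+\delta)N]$. The two inequalities guarantee that one exists. Going from left to right, choose the heavier path if the weight so far is at most the sum of the earlier targets, and the lighter path otherwise. The difference between the two sums stays in $[-U,U]$. Every block of $B$ slots then has weight between $(1/\rho-\delta)B-2U\ge B/r$ and $(\rho+\delta)B+2U\le rB$.
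\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cutoff}]
Put $r=(\rho+\rho')/2$. Compute $B$ by Lemma~\ref{lem:main} and $p_0$ by Lemma~\ref{lem:suff}. Under either hypothesis, $\A$ is $\rho$-flexible by Lemma~\ref{lem:flex}. It is therefore $(B,r)$-balanced, and Lemma~\ref{lem:suff} gives both conclusions.
\end{IEEEproof}

\begin{remark}\label{rem:ties}
Lemma~\ref{lem:flex} uses only the least reading of a secret word. So for every TA, $\rho^*>1$ implies that CLTO-IDTP fails for every choice of the intruder's time unit. If the words of $\Ln$ have positive, strictly increasing timestamps, then all of Theorem~\ref{th:cutoff} holds with least readings. Indeed, in Lemma~\ref{lem:suff} we can move $\tau'_j$ slightly earlier whenever it equals $t'_{i+1}$, and the constant $6$ in $p_0$ leaves room for this.
\end{remark}

\section{Computing the Critical Tolerance}

In this section, we approximate $\rho^*$, analyze the complexity for systems of bounded rate, and show that the exact questions have no algorithm.

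\subsection{The Verification Algorithm}

Algorithm~\ref{alg} is a search over balance tests. The next lemma gives its starting interval.

\begin{algorithm}[h]
\caption{Approximation of the Critical Tolerance}\label{alg}
\textbf{Input}: A TA $\A$ with $\Sigma_o,L_s,L_{ns}$, and a rational $\varepsilon\in(0,1)$.

\textbf{Output}: ``$\infty$'' if $\rho^*=\infty$; otherwise an interval of length at most $\varepsilon$ containing $\rho^*$.
\begin{algorithmic}[1]
\STATE Construct $\Gs$ and $\Gn$, and put $R=\max(\mu^2,H(0))$.
\IF{$\A$ is not $(\mu^2,R)$-balanced}
\RETURN ``$\infty$''.
\ENDIF
\STATE $(a,b)\gets(1,R)$.
\WHILE{$b-a>\varepsilon$}
\STATE $\rho\gets(2a+b)/3$ and $r\gets(a+2b)/3$.
\STATE Compute $B=B(\rho,r)$ by Lemma~\ref{lem:main}.
\STATE If $\A$ is $(B,r)$-balanced, set $b\gets r$; otherwise set $a\gets\rho$.
\ENDWHILE
\RETURN $[a,b]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:finite}
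If $\rho^*<\infty$, then $\A$ is $(\mu^2,R)$-balanced, where $R=\max(\mu^2,H(0))$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:flex}, $\A$ is $\rho$-flexible for some $\rho$, with some constant $K$. A block of $\mu^2$ slots has two cuts of the same color under $\varphi_{H(0)}$. The whole block is therefore an $H(0)$-loop $xyz$.

In each block of a secret word, replace all slots by $0$-inflations and repeat $y'$ more than $\rho K$ times. Label every position by $-$. On the path given by flexibility, some copy of $y'$ in each block has positive weight, and this remains true after deflation. Transfer these copies to the original word as in Lemma~\ref{lem:main}, with $D=D'=H(0)$. Each block receives a weight in $[1,\mu^2H(0)]$.
\end{IEEEproof}

\begin{theorem}\label{th:alg}
Algorithm~\ref{alg} terminates and is correct for every TA.
\end{theorem}
\begin{IEEEproof}
Balance is decidable. Indeed, an NFA can read $\gamma_1\checkmark\cdots\gamma_{|w|}\checkmark$ and simulate $\Gn$, taking the ticks of $\Gn$ as silent moves. It counts input ticks modulo $B$ and simulated ticks up to $rB$, and checks the second count at the end of each block. Balance is then an inclusion of regular languages.

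By Lemma~\ref{lem:suff}, $(B,r)$-balance implies $\rho^*\le r$. With Lemma~\ref{lem:finite}, this shows that the first test decides finiteness, and that $a\le\rho^*\le b$ holds initially. If a later test fails, Lemmas~\ref{lem:flex} and~\ref{lem:main} give $\rho^*\ge\rho$. Each iteration thus preserves $a\le\rho^*\le b$ and multiplies $b-a$ by $2/3$.
\end{IEEEproof}

\begin{example}
Let the secret behaviors emit one event every $2$ time units. Let the non-secret behaviors emit the same event with delays $1$ or $3$. An exact clock reveals the secret at the first event.

If each non-secret delay can be chosen freely, alternating the two delays shows that $\A$ is $(1,1)$-covered, so $\rho^*=1$. If the delay is chosen once for the whole run, then $\A$ is $(\rho,\eta)$-covered for some $\eta$ exactly when $\rho\ge3/2$. In that case $\rho^*=3/2$, and no resolution or jitter defeats an intruder whose tolerance is below $3/2$.
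\end{example}

\subsection{Complexity for Systems of Bounded Rate}

We say that $\A$ has \emph{bounded rate} if the number of events that a word of $\Ls$ can have in one time unit is bounded. The bound need not be given.

In this case every slot of a secret word has length less than $n$, since otherwise a tick-free cycle of $\Gs$ could be repeated. We restrict the alphabet to such slots. A path of $\Gn$ on one slot with more than $n^2$ ticks contains a cycle of at most $n$ ticks and no events. Deleting such cycles one at a time has two consequences. Lemma~\ref{lem:inflate} holds with $\gamma'=\gamma$ and $H(d)=d+n^2$. Also, all $\varphi_D$ with $D\ge n^2$ equal one morphism $\varphi$. Every $n^2$-loop is therefore admissible, with $D'=n^2=H(0)$.

The next proof is an induction in the style of factorization forests \cite{Simon,Jecker}.

\begin{lemma}\label{lem:fastpack}
For bounded rate and $\delta\le1$, Lemma~\ref{lem:pack} holds over the restricted alphabet with $N=(\mu/\delta)^{O(n^2)}$.
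\end{lemma}
\begin{IEEEproof}
For $a\in M$, let $c(a)$ be the largest size of a chain of regular elements strictly above $a$. Define the \emph{rank} of $a$ as $2c(a)+1$ if $a$ is regular, and $2c(a)$ otherwise. If $a\preceq b$, then the rank of $a$ is at least that of $b$. It is strictly larger if $a\prec b$ and one of them is regular. By Proposition~\ref{prop:jecker}, ranks lie in $[1:J]$, where $J=n^2+n+3$. A nonempty word has the rank of its image under $\varphi$, and the empty word has rank $0$.

Put $\beta=\delta/(4n^2J)$, $F_0=0$, and
\[
\ell_\nu=\lceil(2F_{\nu-1}+1)/\beta\rceil,\qquad F_\nu=3\mu^2\ell_\nu .
\]
Given disjoint loops $xyz$, call a slot \emph{lost} if it lies in no middle factor $y$. We claim that every word $v$ of rank at most $\nu$ has disjoint loops, each with $x$ nonempty, that lose at most $\nu\beta|v|+F_\nu$ slots.

This is clear for $\nu=0$. Let $v$ have rank $\nu>0$. Split it into chunks of length $\ell_\nu$ and a shorter remainder, which we lose. Call a chunk \emph{rich} if it is a concatenation of two words of rank $\nu$, and fix the cut between them. Any other chunk has smaller rank, or consists of two words of smaller rank separated by one slot, as its shortest prefix of rank $\nu$ shows. By induction, such a chunk can be treated with loss at most $(\nu-1)\beta\ell_\nu+2F_{\nu-1}+1\le\nu\beta\ell_\nu$. If there are fewer than $\mu$ rich chunks, we lose them all and the claim follows.

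Otherwise, $v$ has prefixes $\pi$ and $\pi u$ with the same image, where $u$ contains a rich chunk. The idempotent power $e$ of $\varphi(u)$ satisfies $\varphi(v)\preceq e\preceq\varphi(u)$, so it has rank $\nu$. Hence $\nu$ is odd, $\varphi(v)$ is regular, and every factor of rank $\nu$ has image equivalent to $\varphi(v)$.

Color the fixed cuts as cuts of $v$. Take the first rich chunk and the last rich chunk of the same color, and repeat from the next rich chunk. There are at most $\mu^2$ rounds. If the two chunks of a round differ, let $x$ be the left part of the first, $z$ the right part of the second, and $y$ the factor between them. By stability and (C), $xyz$ is a loop. If they coincide, we lose that chunk. Each round loses at most $2\ell_\nu$ slots, and no remaining chunk is rich. The total loss is at most $\nu\beta|v|+(2\mu^2+1)\ell_\nu$, which proves the claim.

Every loop loses a slot, so the waste is at most $2n^2$ times the loss. Hence $N=\lceil4n^2F_J/\delta\rceil$ suffices.
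\end{IEEEproof}

\begin{theorem}\label{th:space}
For TA of bounded rate, Algorithm~\ref{alg} can be implemented in exponential space, with $\varepsilon$ written in binary. Distinguishing $\rho^*=1$ from $\rho^*=\infty$ is already EXPSPACE-hard for these TA.
\end{theorem}
\begin{IEEEproof}
There are $O(n^2+\log(1/\varepsilon))$ iterations. By Lemma~\ref{lem:fastpack}, the numbers $B$ and $r$ have bit length polynomial in $n$ and $\log(1/\varepsilon)$. Moreover, $r\ge1+2\varepsilon/3$ in every test.

To test balance, guess a counterexample slot by slot. Keep a state of $\Gs$ and the position in the current block. For each state $q$ of $\Gn$, consider the set $X_q$ of weights accumulated in this block by paths that reach $q$ and passed all earlier blocks. At the end of a block, $X_q$ becomes $\{0\}$ if it meets $[B/r,rB]$, and becomes empty otherwise. A counterexample is found if, at such a point, $\Gs$ accepts and $X_q$ is empty for every accepting $q$.

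These sets can be compressed. Put $\Lambda=(r-1/r)B$. Call two sets equivalent if they meet the same closed intervals of length $\Lambda$ contained in $(-\infty,rB]$. This equivalence is preserved by unions and by adding nonnegative constants, and it determines the test at the end of a block. We may discard elements above $rB$. We may also discard the middle one of any three elements that span at most $\Lambda$. At most $2rB/\Lambda+2=O(1/\varepsilon)$ elements remain.

To process a slot, enumerate the candidate new weights in increasing order and compress as they are produced. Testing $b\in W_\gamma(q,q')$ is a reachability problem with a binary counter. The space used is polynomial in $1/\varepsilon$ and the sizes of $\Gs$ and $\Gn$. Savitch's theorem gives the upper bound.

The lower bound is the usual reduction to universality; compare the discrete-time result of \cite{Bright}. Fix an exponential-space Turing machine and an input, and let $E$ be the length of an encoded configuration. Let $\Ls$ contain all words over the encoding alphabet, with the $i$th event at time $i$. Let $\Ln$ contain those that do not encode an accepting computation. A TA of polynomial size guesses an error, using a second clock and a binary constant to compare positions $E$ apart. If the machine rejects, then $\Ls=\Ln$ and $\rho^*=1$. Otherwise, some untimed word of $\Ls$ is missing from $\Ln$, and $\rho^*=\infty$.
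\end{IEEEproof}

\subsection{Undecidability of the Exact Questions}

\begin{theorem}\label{th:undec}
The following problems are undecidable, even if all events are observable, $\A$ has bounded rate, and $\A$ has a single clock that is reset on every transition:
\begin{enumerate}
\item whether $\A$ is $(p,1,1)$-opaque for some $p>0$, either with all readings or with least readings;
\item whether the conformance distance from $\Ls$ to $\Ln$ is finite;
\item whether $\rho^*=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We check two-counter machines by weights, as in the proof of Krob's theorem \cite{Krob} due to Colcombet (see \cite{DGM}). The repeated segments in part 2 are in the spirit of \cite{ABHT}.

Fix a deterministic two-counter machine started with zero counters. Let $\Theta$ be its set of transitions: increments, decrements of a positive counter, zero tests, and a final transition $\mathit{halt}$. A word in $\Theta^*$ is \emph{correct} if it is a prefix of the computation. Define an NFA $\mathcal{F}$ with weights in $\{-1,0,1\}$ that chooses one of four modes:
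\begin{itemize}
\item give every letter weight $0$ (the \emph{idle} path);
\item give weight $-1$ to the first letter violating the control flow;
\item for one counter, give $+1$ to increments and $-1$ to decrements, up to and including a chosen decrement of it;
\item for one counter, give $-1$ to increments and $+1$ to decrements, up to a chosen zero test of it.
\end{itemize}
All other weights are $0$. The last three modes accept only if the indicated letter is reached.

On a correct word, all accepting paths have nonnegative weight. An incorrect word has an accepting \emph{negative} path, of weight at most $-1$, whose nonzero weights lie in the shortest incorrect prefix. If the machine halts in $T$ steps, every word longer than $T$ is incorrect, and that prefix has length at most $T+1$.

Unless stated otherwise, secret words have delay exactly $2$ before each letter. Non-secret words follow a weighted NFA, with any delay of at least $2+c$ before a letter of weight $c$. The \emph{lag} of event $i$ is $t'_i-t_i$.

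1) The untimed words are $\$\#u$ and $\$\#'u$ with $u\in\Theta^*$. The secret delays before $\$,\#,\#'$ are $2,2,3$. The non-secret delays before them are at least $2,3,4$, and $\mathcal{F}$ is run on $u$.

Suppose that the machine does not halt, and fix $p$. Choose an integer $k$ with $kp>3$. Put $D=\lfloor kp\rfloor$, or $D=\lceil kp\rceil-1$ for least readings. Some secret word with correct $u$ has its first and last events exactly $D$ apart. Place a tick at its first event, or just before it for least readings. This gives a reading whose first and last values differ by at most $k-1$. Any word with that reading spans at most $kp$, and less than $kp$ for least readings. In both cases it spans less than $D+1$. Every non-secret word with these events spans at least $D+1$, so opacity fails.

Suppose that the machine halts in $T$ steps, and take $p=2T+10$. Call the first $T+3$ events of a secret word, or all its events if there are fewer, its \emph{head}. The head ends by time $2T+7$, so its readings are $0$ or $1$. There are three cases.
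\begin{itemize}
\item Both values occur. Use the idle path, and delay by $1$ all ticks and all events after the first.
\item One value occurs and $|u|>T$. Use a negative path, and lengthen the last delay of the head so that the head starts and ends at the original times. Keep the timer and all later timestamps.
\item One value occurs and $|u|\le T$. Use the idle path with least delays. Put the first tick at $p-1$ if the value is $0$, and at $0$ otherwise.
\end{itemize}
Each case reproduces the reading under either convention. Thus some $p$ gives opacity if and only if the machine halts.

2) The untimed words are $u_1\#\cdots u_k\#$ with $u_i\in\Theta^*$. The non-secret automaton has two options. It may run $\mathcal{F}$ on every $u_i$ and give every $\#$ weight $1$. Alternatively, it may give weight $1$ to each letter of one chosen $u_i$, and weight $0$ to all other letters.

Suppose that the machine halts in $T$ steps. If some $|u_i|\le T$, the second option keeps the lag in $[0,T]$. Otherwise, use a negative path with least delays on every $u_i$, and wait at each $\#$ until the lag returns to $0$. The lag then has absolute value at most $T+1$. If the machine does not halt, take $k$ correct segments of length $k$. Both options end with lag at least $k$. The distance is therefore finite if and only if the machine halts.

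3) Keep only the first option of part 2. Give $\#$ weight $1$ if it directly follows $\mathit{halt}$, and weight $0$ otherwise.

If the machine has a halting computation $u$ of length $T$, then $(u\#)^k$ has secret duration $2k(T+1)$ and final lag at least $k$. By Corollary~\ref{cor:threshold}, $\rho^*\ge1+1/(2T+2)$.

Otherwise, every segment ending in $\mathit{halt}$ is incorrect. Fix $e\ge1$. On such segments of length at most $e$, use a negative path and restore the previous lag at $\#$. On all other segments, use the idle path. The lag grows permanently by $1$ only after segments longer than $e$, and otherwise deviates by at most $e$. So $\A$ is $(1+1/(2e),\,2e+1)$-covered. Since $e$ is arbitrary, $\rho^*=1$.
\end{IEEEproof}

\section{Conclusion}

For intruders with digital timers, we have shown that one number, the critical tolerance, determines whether degrading the timer can hide the secret of a TA, except at that number itself. For every TA, its finiteness is decidable and it can be approximated to any accuracy. Up to an arbitrarily small increase in tolerance, one computable resolution is as effective as any resolution, jitter, or bounded noise. Without that slack, the existence of a safe resolution is undecidable.

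The complexity bounds match only for systems of bounded rate. For general TA, Lemma~\ref{lem:pack} iterates the function $H$, and we have not proved an elementary bound. Opacity here also excludes only certain disclosure. Whether a similar cut-off holds against intruders that use the probabilities of readings remains open.

\end{document}
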